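# An Easy Proof for Easy Data in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, György and Szepesvári bounded the error of a randomized algorithm for independent component analysis by how far the empirical moments of the data are from those of an ideal model, with no probabilistic assumption on the data. We give a short, self-contained proof of their theorem. Our algorithm returns the eigenvectors of $Q(W)Q(I)^{-1}$, where $Q$ is the empirical cumulant map and $W$ has independent uniform entries. The inverted matrix is not random, so the ideal eigenvalues are linear in $W$, and a density bound and Gershgorin's theorem complete the analysis.

For a nonsingular square mixing matrix and reference sources of nonzero kurtosis, our constants are polynomial in the original parameters and in the largest variance of the reference sources. The printed statement omits this last parameter, which equals one under the usual normalization. We show that without it the statement is false.

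## 1 Introduction

Independent component analysis (ICA) seeks an unknown nonsingular matrix $A$ from observations $x(t)=As(t)+\varepsilon(t)$, where the coordinates of the source $s$ are independent and $\varepsilon$ is noise. Huang et al. [2015a,b] observed that the signals need not be random. It is enough that their time averages resemble the moments of an ICA model, and the reconstruction error is then at most a polynomial multiple of the discrepancy.

Their algorithm, DICA, draws three Gaussian vectors. It takes the square root of one random Hessian, uses the inverse of that root to select two more Hessians, and diagonalizes their quotient. An analysis must follow the errors through each of these operations, and must separate eigenvalues that are squared ratios of Gaussians. How much of this does the theorem need?

We show that one random matrix and one fixed matrix suffice. Making the denominator deterministic removes the square root, the nested evaluations, the conditioning of random matrices and the ratios of random variables. What remains is a scalar moment calculation (Lemma 3.1) and a short eigenvector argument (Proposition 3.2). The only result we quote is Gershgorin's disc theorem. The ingredients of the algorithm are known, and Section 3.5 credits them.

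The statement needs one correction: its constant must also depend on the variances of the reference sources. We prove the theorem with this single addition, and Proposition 2.2 shows that no algorithm can do without it.

### 1.1 Notation

We write $[T]=\{1,\dots,T\}$. The $k$th column of a matrix $A$ is $A_k$, its spectral norm is $\|A\|_2$, and its extreme singular values are $\sigma_{\max}(A)$ and $\sigma_{\min}(A)$. The standard basis vectors are $e_1,\dots,e_d$.

A signal $f$ on $[T]$ has empirical distribution $\nu^{(f)}$. We regard signals as random variables by drawing $t$ uniformly from $[T]$, so that for them $\mathbb E$ is a time average. For a real random variable $Y$, let
$$g(Y)=\mathbb E[Y^4]-3(\mathbb E[Y^2])^2 .$$
Expanding the powers shows that $g(Y)$ and $\mathbb E[Y^3]$ are additive over independent summands of mean zero.

## 2 Main Results

Let $A\in\mathbb R^{d\times d}$ be nonsingular, and let $x,s,\varepsilon:[T]\to\mathbb R^d$ satisfy
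$$x(t)=As(t)+\varepsilon(t),\qquad t\in[T]. \tag{1}$$
The error of an estimate $\hat A$ is
$$d(\hat A,A)=\inf_{\pi,\;c\in\mathbb R^d}\ \max_k\|c_k\hat A_{\pi(k)}-A_k\|_2 ,$$
where $\pi$ ranges over the permutations of $[d]$. Choosing $c=0$ shows that every estimate satisfies
$$d(\hat A,A)\le\sigma_{\max}(A). \tag{2}$$

We use the measures of niceness of Huang et al. [2015a].

- $D_4(\nu,\nu')$ is the largest difference between the integrals under $\nu$ and $\nu'$ of a monomial of degree at most four.
- For $\nu$ on $\mathbb R^{2d}$, $D_4^{(d,d)}(\nu)=\inf_{\alpha,\beta}D_4(\alpha\otimes\beta,\nu)$, over probability distributions $\alpha,\beta$ on $\mathbb R^d$.
- $N(\nu)$ is the Euclidean norm of the mean of $\nu$.
- $\kappa^2(\nu)=\max_{i,j}\sum_{k,l}(M_{ijkl}-M_{ij}M_{kl}-2M_{ik}M_{jl})^2$, where the $M$'s are the moments of $\nu$.
- $L=\max(\|\mathbb E[\varepsilon^{\otimes2}]\|_F,\|\mathbb E[\varepsilon^{\otimes3}]\|_F)$.

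Let $\Pi_0$ be the set of zero-mean product distributions on $\mathbb R^d$ with finite fourth moments. For a reference source $S\sim\mu\in\Pi_0$, put
$$\kappa_k=g(S_k),\qquad \kappa_{\min}(\mu)=\min_k|\kappa_k|,\qquad V(\mu)=\max_k\mathbb E[S_k^2].$$
The $\kappa_k$ may have different signs. Distributions with $\kappa_{\min}(\mu)=0$ give no bound, and we exclude them from $\Pi_0$. The total discrepancy is
$$\eta(\mu)=D_4(\nu^{(s)},\mu)+\kappa(\nu^{(\varepsilon)})+D_4^{(d,d)}(\nu^{(As,\varepsilon)})+N(\nu^{(\varepsilon)})+N(\nu^{(s)}).$$

**Theorem 2.1.** *Algorithm 1 below takes only $x$ as input. For every nonsingular $A$, all signals satisfying (1), and every $\delta\in(0,1)$, its output satisfies, with probability at least $1-\delta$,*
$$d(\hat A,A)\le\inf_{\mu\in\Pi_0}\mathcal C(\mu)\,\min\big(\eta(\mu),\Theta\big).$$
*Here $\Theta=\sigma_{\max}(A)$, and $\mathcal C(\mu)$ is a fixed polynomial in*
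$$\sigma_{\max}(A),\quad 1/\sigma_{\min}(A),\quad 1/\kappa_{\min}(\mu),\quad 1/\delta,\quad d,\quad L\quad\text{and}\quad V(\mu).$$
*The running time is $O(d^2T+d^3)$, and hence $O(d^3T)$.*

We work in exact arithmetic and charge $O(d^3)$ for an eigendecomposition, which is also the last step of DICA.

This is Theorem 2.1 of Huang et al. [2015a], with a smaller running time and with the dependence on $V(\mu)$ made explicit. For reference sources of unit variance, the list of parameters is exactly theirs. In general the addition is forced.

**Proposition 2.2.** *Already for $d=2$ and $\varepsilon=0$, no algorithm satisfies the bound of Theorem 2.1, for any choice of $\Theta$, with $\mathcal C(\mu)$ bounded by a fixed polynomial in the first six parameters alone.*

Our proof uses $\kappa(\nu^{(\varepsilon)})$ only as an upper bound on $\sup_{\|u\|_1\le1}|g(u^\top\varepsilon)|$. The theorem therefore also holds with this smaller quantity, which, unlike $\kappa$, vanishes at every centered Gaussian distribution.

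This version gives the usual statistical rate. Suppose the $s(t)$ are i.i.d. from some $\mu\in\Pi_0$ with finite eighth moments, and the noise is i.i.d., centered Gaussian and independent of $s$. By Chebyshev's inequality, with probability at least $1-\delta$ all joint empirical moments of degree at most four are within $O(T^{-1/2})$ of their expectations. The error is then $O(T^{-1/2})$ with probability at least $1-2\delta$, with a constant depending on the model and on $\delta$.

## 3 A "One-Draw" ICA Algorithm

Let $\Sigma=\mathbb E[xx^\top]$ and define the symmetric tensor
$$C_{ijkl}=\mathbb E[x_ix_jx_kx_l]-\Sigma_{ij}\Sigma_{kl}-\Sigma_{ik}\Sigma_{jl}-\Sigma_{il}\Sigma_{jk}.$$
Its quartic form is $C(u,u,u,u)=g(u^\top x)$. For a matrix $W$, let $Q(W)_{ij}=\sum_{k,l}C_{ijkl}W_{kl}$. Equivalently,
$$Q(W)=\mathbb E[(x^\top Wx)\,xx^\top]-\operatorname{tr}(\Sigma W)\,\Sigma-\Sigma(W+W^\top)\Sigma. \tag{3}$$

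For ideal data, $C=\sum_k\kappa_kA_k^{\otimes4}$, so $Q(W)=A\operatorname{diag}(\kappa_kA_k^\top WA_k)A^\top$ and
$$Q(W)Q(I)^{-1}=A\operatorname{diag}\!\left(\frac{A_k^\top WA_k}{\|A_k\|_2^2}\right)A^{-1}.$$
The kurtoses cancel, whatever their signs and sizes, and the eigenvalues are linear in $W$.

> **Algorithm 1** One-draw ICA
>
> **input** $x(t)$ for $t\in[T]$.
>
> 1. Draw $W\in\mathbb R^{d\times d}$ with independent entries, uniform on $[-1,1]$.
> 2. Compute $Q(W)$ and $Q(I)$ from (3).
> 3. If $Q(I)$ is invertible and $Q(W)Q(I)^{-1}$ has $d$ distinct real eigenvalues, return a matrix $\hat A$ whose columns are corresponding real eigenvectors. Otherwise return $\hat A=I$.

Step 2 costs $O(d^2T+d^3)$ and step 3 costs $O(d^3)$, which gives the stated running time.

### 3.1 From Nice Data to Fourth Powers

In this subsection $P$ denotes a polynomial in $(\sigma_{\max}(A),1/\kappa_{\min}(\mu),d,L,V(\mu))$ with universal nonnegative coefficients. It may grow from one line to the next.

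**Lemma 3.1.** *Let $\mu\in\Pi_0$ and $\eta(\mu)<\eta\le1$. There is a matrix $B$ with $\|B-A\|_2\le P\eta$ such that*
$$\Big|g(u^\top x)-\sum_k\kappa_k(u^\top B_k)^4\Big|\le P\eta\qquad\text{whenever }\|u\|_1\le1 .$$

*Proof.* Call a quantity *bounded* if its absolute value is at most $P$, and write $a\approx b$ if $|a-b|\le P\eta$. Such relations may be added, and multiplied by bounded quantities. Since $\eta\le1$, if one side is bounded then so is the other.

Choose $\alpha,\beta$ with $D_4(\alpha\otimes\beta,\nu^{(As,\varepsilon)})\le\eta$. Fix $u$ with $\|u\|_1\le1$, and set
$$w=A^\top u,\qquad y=w^\top s,\qquad z=u^\top\varepsilon,\qquad Y=w^\top S .$$
Then $u^\top x=y+z$. The quantities $\|w\|_1$, $\mathbb E[Y^2]$, $\mathbb E[z^2]$ and $\mathbb E[z^3]$ are bounded. Also $\mathbb E[Y]=0$ and $\mathbb E[z]\approx0$.

Let $m_p$ and $n_p$ be the $p$th moments of $\xi\mapsto u^\top\xi$ under $\alpha$ and $\beta$, respectively. Expanding into monomials gives
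$$\mathbb E[y^p]\approx\mathbb E[Y^p],\qquad \mathbb E[y^pz^q]\approx m_pn_q\qquad(p+q\le4).$$
The cases $q=0$ and $p=0$ give $m_p\approx\mathbb E[Y^p]$ and $n_q\approx\mathbb E[z^q]$. Thus $m_1\approx0\approx n_1$, and $m_2,n_2,n_3$ are bounded. The binomial theorem now yields
$$
\begin{aligned}
\mathbb E[(y+z)^2]&\approx\mathbb E[Y^2]+\mathbb E[z^2],\\
\mathbb E[(y+z)^4]&\approx\mathbb E[Y^4]+4n_1\mathbb E[Y^3]+6\,\mathbb E[Y^2]\,\mathbb E[z^2]+\mathbb E[z^4].
\end{aligned}
$$
Both sides of the first relation are bounded, so we may square it. Subtracting three times the square from the second relation leaves
$$g(u^\top x)\approx g(Y)+4n_1\mathbb E[Y^3]+g(z).$$

In terms of the moments of the noise,
$$g(z)=\sum_{i,j,k,l}(M_{ijkl}-M_{ij}M_{kl}-2M_{ik}M_{jl})\,u_iu_ju_ku_l ,$$
so $|g(z)|\le\kappa(\nu^{(\varepsilon)})\le\eta$. Writing $\tau_k=\mathbb E[S_k^3]$ and using the independence of the $S_k$, we obtain
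$$g(u^\top x)\approx\sum_k\big(\kappa_kw_k^4+4\tau_kw_k^3n_1\big). \tag{4}$$

If $P$ were allowed to depend on the $\tau_k$, we could stop here with $B=A$. To avoid that dependence, we complete the fourth power. Let $c_k=\tau_k/\kappa_k$. By Cauchy–Schwarz, $\tau_k^2\le V(\mu)\big(|\kappa_k|+3V(\mu)^2\big)$. Hence $\kappa_kc_k^2=\tau_k^2/\kappa_k$ is bounded, and therefore so is $c_k$.

The $k$th summand in (4) differs from $\kappa_k(w_k+c_kn_1)^4$ by
$$\kappa_kc_k^2\,n_1^2\,\big(6w_k^2+4w_kc_kn_1+c_k^2n_1^2\big)\approx0 .$$
Finally, $n_1=u^\top h$, where $h$ is the mean of $\beta$ and $\|h\|_2\le(1+\sqrt d)\eta$. So $w_k+c_kn_1=u^\top B_k$ for the matrix $B=A+hc^\top$, which does not depend on $u$ and satisfies $\|B-A\|_2\le P\eta$. ∎

### 3.2 From Fourth Powers to the Mixing Matrix

We use Gershgorin's theorem [Horn and Johnson, 2013, Theorem 6.1.1]. The eigenvalues of a square matrix $H$ lie in the union of the discs $\{\zeta\in\mathbb C:|\zeta-H_{kk}|\le\sum_{j\ne k}|H_{kj}|\}$. If these discs are disjoint, each contains exactly one eigenvalue, counted with multiplicity.

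**Proposition 3.2.** *Let $B\in\mathbb R^{d\times d}$ have singular values in $[\sigma_-,\sigma_+]$ with $\sigma_->0$, and let $|\kappa_k|\ge\kappa_{\min}>0$ for all $k$. Suppose that $|g(u^\top x)-\sum_k\kappa_k(u^\top B_k)^4|\le\rho$ whenever $\|u\|_1\le1$. Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$d(\hat A,B)\le\frac{88\,d^8\sigma_+^2}{\delta\,\kappa_{\min}\,\sigma_-^5}\;\rho .$$

*Proof.* Put
$$r=\frac{11d^3\rho}{\kappa_{\min}\sigma_-^4},\qquad\gamma=\frac{\delta\sigma_-}{d^3\sigma_+}\le1 .$$
It suffices to show that $d(\hat A,B)\le8d^{3/2}\sigma_+r/\gamma$ with probability at least $1-\delta$. By (2), applied to $B$, we may assume that $8d^{3/2}r<\gamma$.

*Step 1: a nearly diagonal matrix.* The tensor $R=C-\sum_k\kappa_kB_k^{\otimes4}$ is symmetric. For signs $\xi\in\{\pm1\}^4$, let $u=\xi_1e_i+\xi_2e_j+\xi_3e_k+\xi_4e_l$. The average of $\xi_1\xi_2\xi_3\xi_4R(u,u,u,u)$ over the signs is $24R_{ijkl}$. Since $\|u\|_1\le4$, we get $|R_{ijkl}|\le4^4\rho/24\le11\rho$.

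The entries of $W$ lie in $[-1,1]$, so the matrix $R_W=(\sum_{k,l}R_{ijkl}W_{kl})_{ij}$ has norm at most $11d^3\rho$. Define
$$b_k=\frac{B_k}{\|B_k\|_2},\qquad\lambda_k=b_k^\top Wb_k,\qquad\Lambda=\operatorname{diag}(\lambda_k),\qquad K=\operatorname{diag}(\kappa_k\|B_k\|_2^2).$$
The matrix $F_W=B^{-1}R_WB^{-\top}K^{-1}$ has norm at most $r$, and so does $F_I$, defined in the same way with $I$ in place of $W$. Moreover,
$$Q(W)=B(\Lambda+F_W)KB^\top,\qquad Q(I)=B(I+F_I)KB^\top .$$
As $r\le1/2$, the matrix $Q(I)$ is invertible, and
$$Q(W)Q(I)^{-1}=B(\Lambda+F)B^{-1},\qquad F=(F_W-\Lambda F_I)(I+F_I)^{-1}. \tag{5}$$
From $\|\Lambda\|_2\le\|W\|_2\le d$ we get $\|F\|_2\le2(1+d)r\le4dr$.

*Step 2: the gap.* For $j\ne k$ we have $\lambda_j-\lambda_k=\sum_{i,l}G_{il}W_{il}$, where $G=b_jb_j^\top-b_kb_k^\top$. Let $f^\top$ be the $j$th row of $B^{-1}$. Then $\|f\|_2\le1/\sigma_-$ and $Gf=b_j/\|B_j\|_2$. Thus $\|G\|_2\ge\sigma_-/\sigma_+$, and some entry of $G$ has absolute value at least $\sigma_-/(d\sigma_+)$.

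Condition on all entries of $W$ except the corresponding one. Then $\lambda_j-\lambda_k$ is uniform on an interval of length at least $2\sigma_-/(d\sigma_+)$, so
$$\Pr\big(|\lambda_j-\lambda_k|<\gamma\big)\le\gamma d\sigma_+/\sigma_-=\delta/d^2 .$$
By the union bound, with probability at least $1-\delta$ the $\lambda_k$ are pairwise at least $\gamma$ apart. Assume this from now on.

*Step 3: the eigenvectors.* Each row of $F$ has absolute sum at most $\sqrt d\,\|F\|_2<\gamma/2$. The Gershgorin discs of $\Lambda+F$ therefore lie inside the disjoint discs $|\zeta-\lambda_k|<\gamma/2$, and each of these contains exactly one eigenvalue $\hat\lambda_k$. This eigenvalue is real, because its conjugate is an eigenvalue in the same disc. By (5), the algorithm returns the eigenvectors of $B(\Lambda+F)B^{-1}$.

Let $v$ be a real unit eigenvector of $\Lambda+F$ for $\hat\lambda_k$. For $j\ne k$ we have $(\hat\lambda_k-\lambda_j)v_j=(Fv)_j$ and $|\hat\lambda_k-\lambda_j|\ge\gamma/2$. Hence
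$$\|e_k-v_kv\|_2^2=1-v_k^2=\sum_{j\ne k}v_j^2\le\big(2\|F\|_2/\gamma\big)^2 .$$
Multiplying by $B$ gives $\|B_k-v_kBv\|_2\le8d\sigma_+r/\gamma$. The vector $Bv$ is a multiple of the column of $\hat A$ belonging to $\hat\lambda_k$, and different $k$ give different columns. This proves the claim. ∎

### 3.3 Proof of Theorem 2.1

Write $\sigma_{\max},\sigma_{\min}$ for the extreme singular values of $A$, and let $P\ge1$ be the polynomial of Lemma 3.1. Fix $\mu\in\Pi_0$ and any $\eta>\eta(\mu)$.

If $\eta>\min(1,\sigma_{\min}/(2P))$, then (2) gives $d(\hat A,A)\le\sigma_{\max}(1+2P/\sigma_{\min})\,\eta$.

Otherwise, the matrix $B$ of Lemma 3.1 has its singular values in $[\sigma_{\min}/2,\,2\sigma_{\max}]$. Proposition 3.2 with $\rho=P\eta$ shows that, with probability at least $1-\delta$,
$$d(\hat A,A)\le\|B-A\|_2+d(\hat A,B)\le\left(1+\frac{88\cdot2^7\,d^8\sigma_{\max}^2}{\delta\,\kappa_{\min}(\mu)\,\sigma_{\min}^5}\right)P\,\eta .$$

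Let $\mathcal C(\mu)\ge1$ be the sum of the two coefficients of $\eta$. Using (2) once more, in both cases
$$\Pr\Big(d(\hat A,A)\le\mathcal C(\mu)\min(\eta,\sigma_{\max})\Big)\ge1-\delta .$$
The distribution of $d(\hat A,A)$ does not depend on $\mu$ or $\eta$, and its distribution function is right-continuous. The inequality therefore persists when the bound is replaced by its infimum over $\mu$ and $\eta>\eta(\mu)$. ∎

### 3.4 Why the Variance Is Needed

This subsection proves Proposition 2.2 and is not used in the proof of the theorem.

Let $v\ge2$, $T=16$ and $\varepsilon=0$. Let $s$ list eight zeros and the eight vertices of a regular octagon of radius $2\sqrt v$ centered at the origin. Then
$$\mathbb E[s_i^2]=v,\qquad\mathbb E[s_i^4]=3v^2,\qquad\mathbb E[s_1^2s_2^2]=v^2,$$
and all other moments of degrees one to four vanish.

Let $\mu$ be a product of two symmetric distributions with fourth moments $3v^2$ and variances
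$$v_1=v(1+v^{-2}),\qquad v_2=v/(1+v^{-2}).$$
Three-point distributions with these moments exist because $v_i^2\le3v^2$. Since $v_1v_2=v^2$, the moments of $\mu$ and $\nu^{(s)}$ up to degree four differ only in the variances. Hence $\eta(\mu)=1/v$ and $L=0$. Also $|v_i-v|\ge4/(5v)$, so
$$\kappa_{\min}(\mu)=\min_i3\,|v_i-v|\,(v_i+v)\ge2 .$$

Let $U$ be the rotation by $\pi/4$. The signal $U^{-1}s$ has the same empirical distribution as $s$. Thus the data $x=s=U(U^{-1}s)$ satisfy (1) with both $A=I$ and $A=U$, with the same values of all six parameters and of $\eta(\mu)$.

Take $\delta=1/3$. The supposed guarantees for $I$ and $U$ hold together with positive probability. So some $\hat A$ has $d(\hat A,I)\le c/v$ and $d(\hat A,U)\le c/v$, with $c$ independent of $v$.

The four columns of $I$ and $U$ span lines at mutual angles of at least $\pi/4$. Two of these unit vectors must lie within $c/v$ of the span of the same column of $\hat A$. This forces $c/v\ge\sin(\pi/8)$, which fails for large $v$. ∎

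### 3.5 Related Works

The deterministic formulation, the measures of niceness and the theorem are due to Huang et al. [2015a,b]. Their algorithm builds on Frieze et al. [1996], Arora et al. [2012] and Hsu and Kakade [2013].

Cumulant matrices, and the recovery of $A$ from the eigenvectors of a quotient of two of them, are classical; see Cardoso [1999]. The same algebra underlies the simultaneous diagonalization method for tensors [Leurgans et al., 1993]. The matrix $Q(I)$ was used for quasi-whitening by Belkin et al. [2013]. Voss et al. [2015] pointed out that it gives every source a substantial weight deterministically, and inverted it within a fixed-point iteration. Our choice of denominator is theirs.

Robust analyses of simultaneous diagonalization were given by Goyal et al. [2014] and Bhaskara et al. [2014], and Step 3 above is a perturbation argument of the standard kind used in that literature. When both matrices are random, as in the algorithm analyzed by Bhaskara et al., one must also keep the denominator away from singularity and separate ratios of random variables. Their theorem also assumes an upper bound on the size of the components. None of this is needed here: the denominator is fixed, and the sizes of the kurtoses cancel in (5).

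He and Kressner [2024] analyze a pencil with one member held fixed, using anti-concentration of linear forms as in our Step 2. They bound an off-diagonal residual to first order in the perturbation, whereas Theorem 2.1 needs a non-asymptotic bound on the columns.

Our contribution is to combine these ideas into a complete elementary proof of the deterministic guarantee, and to show that the variance of the reference sources is the one parameter its statement was missing.

## References

S. Arora, R. Ge, A. Moitra, and S. Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. In *NIPS*, pages 2375–2383, 2012.

M. Belkin, L. Rademacher, and J. Voss. Blind signal separation in the presence of Gaussian noise. In *COLT*, 2013. arXiv:1211.1716.

A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. In *STOC*, 2014. arXiv:1311.3651.

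J.-F. Cardoso. High-order contrasts for independent component analysis. *Neural Computation*, 11:157–192, 1999.

A. Frieze, M. Jerrum, and R. Kannan. Learning linear transformations. In *FOCS*, 1996.

N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. In *STOC*, pages 584–593, 2014. arXiv:1306.5825.

H. He and D. Kressner. A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence. arXiv:2402.16557, 2024.

R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In *ITCS*, pages 11–20, 2013.

R. Huang, A. György, and Cs. Szepesvári. Easy data for independent component analysis. Workshop on Learning Faster from Easy Data, 2015a.

R. Huang, A. György, and Cs. Szepesvári. Deterministic independent component analysis. In *ICML*, pages 2521–2530, 2015b.

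S. E. Leurgans, R. T. Ross, and R. B. Abel. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14(4):1064–1083, 1993.

J. Voss, M. Belkin, and L. Rademacher. A pseudo-Euclidean iteration for optimal recovery in noisy ICA. In *NIPS*, 2015. arXiv:1502.04148.
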